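# The Learning Error of Classification-Restoration: Sharp Bounds and a Square-Root Law for Joint Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Watch time is often predicted by training $M$ classifiers on a discretized label and restoring a number from their outputs. The CREAD analysis bounds the resulting learning error by a quantity proportional to $M$, for tabular inputs. We determine the worst-case order of this error when each classifier belongs to an arbitrary known class of at most $e^d$ functions. We assume known caps on the label probabilities, $d\gtrsim\log M$, and a sample size $N$ of at least $d$ divided by the smallest cap. For balanced buckets, the minimax squared error has order $\sqrt M\,d/N$, whereas every method that trains the classifiers separately can be forced to pay $Md/N$. Cross-entropy plus $\lambda$ times a squared restoration loss has worst-case error of order $(M/\lambda+\lambda)d/N$, for $1\le\lambda\le M$ and $N\ge(M+\lambda^2)d$. In this range, the combined loss is therefore optimal exactly when $\lambda$ has order $\sqrt M$. We also give matching bounds for joint and separate training with unbalanced buckets and with cumulative labels.

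## 1 Introduction

Video recommender systems rank candidates by predicted watch time, a label with a long-tailed distribution. The CREAD framework of Sun et al. (2024) discretizes this label, trains $M$ classifiers, and restores a prediction as a weighted sum of their outputs. Its design rests on a trade-off: finer buckets reduce the *restoration error* and increase the *learning error*. For a finite input set $\mathcal X$, Sun et al. state the bound

$$V_p\lesssim M\cdot\frac{|\mathcal X|}{N}\,\mathbb E y^2 \tag{1}$$

on the error caused by learning the bucket probabilities.

The factor $M$ comes from the Cauchy–Schwarz inequality, which allows the errors of all classifiers to point in the same direction. For tabular maximum likelihood this does not happen. The restored prediction is the sample mean of the discretized label at each input, and its variance has no factor $M$. Practical classifiers, however, generalize across inputs, and their errors can align. This leaves two questions. Does the learning error have to grow with the number of classifiers? Can a restoration loss, which CREAD adds to cross-entropy, slow that growth?

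We answer both questions for realizable finite classes with known probability caps, under Assumption 1 below. Our contributions are:

- We determine the minimax learning error up to constants. For balanced buckets it grows like $\sqrt M$. The factor $M$ can thus be improved to $\sqrt M$, and no estimator improves it further.
- We determine the best error of separately trained classifiers. For balanced buckets it grows like $M$, whichever algorithm trains each classifier.
- For balanced buckets and a squared restoration loss, we determine the error of the combined loss at every weight $1\le\lambda\le M$, provided $N\ge(M+\lambda^2)d$. A weight of order $\sqrt M$ attains the minimax rate, and both ends of the range lose a factor $\sqrt M$.

## 2 Related Works

### 2.1 Watch Time Prediction

The closest work is Sun et al. (2024), who give the upper bound (1) and support the restoration loss by experiments. Later papers use the trade-off as motivation (Cui et al. 2026) or study the conditional independence implicit in the loss (Ma et al. 2026). We know of no earlier lower bound showing that the learning error must grow with $M$.

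### 2.2 Regression by Classification

Stewart et al. (2023) explain the benefit of classification losses through the features a network learns, and Imani et al. (2026) through optimization. Pintea et al. (2023) study a weighted sum of classification and regression losses. They relate its benefit to label imbalance and observe that the weight matters. Theorem 3 identifies a different, purely statistical benefit and gives the order of the best weight.

### 2.3 Aggregation and Linear Functionals

For a large dictionary of $e^d$ functions, selecting one function costs $d/N$ and learning a convex combination costs $\sqrt{d/N}$ (Tsybakov 2003). Treating our target as an $M$-term combination gives the sparse aggregation rate $Md/N$ (Bunea, Tsybakov, and Wegkamp 2007). Our rate $\sqrt M d/N$ is smaller than both of the latter rates when $1\ll M\ll N/d$. The gain is possible because each summand has its own label. Collier and Dalalyan (2017) estimate a sum of separately observed Gaussian mean vectors, most of which vanish. We assume no sparsity, and our summands range over arbitrary classes.

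Our proofs use several known ideas. The estimator in Sec. 4.3 adapts the correlation constraints of the Dantzig selector (Candès and Tao 2007). The minimax lower bound combines the method of Assouad (1983) with soft covering (Wyner 1975; Cuff 2013). The lower bound for separate training is a bias–variance argument in the spirit of Derumigny and Schmidt-Hieber (2023). We prove the versions that we need.

## 3 Method

**Notations.** The sample $(x_n,y_n)_{n=1}^N$ is i.i.d. from $\mu$, with $y\ge0$. We write $P_N$ for the sample average, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product under the law of $x$. Thresholds $0=t_0<t_1<\dots<t_M$ are fixed. The *level* of $y$ is $\ell=\#\{m\ge1:t_m<y\}$.

### 3.1 Overall Framework

**Discretization.** The level is converted into binary labels $z_1,\dots,z_M$ with fixed weights $w_m>0$, in one of two ways.

- *Bucket encoding:* $z_m=\mathbf 1(\ell=m)$, and $w_m$ represents bucket $m$. The lowest bucket is represented by $0$ and needs no classifier. The analysis behind (1) works with bucket probabilities.
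- *Cumulative encoding:* $z_m=\mathbf 1(\ell\ge m)$ and $w_m=t_m-t_{m-1}$. The CREAD implementation uses these labels.

**Classification.** Let $p_m(x)=P(z_m=1\mid x)$. The learner knows a cap $\pi_m\in(0,1]$ and a class $\mathcal H_m$ of at most $e^d$ functions with values in $[0,\pi_m]$. A law $\mu$ is *admissible* if $p_m\in\mathcal H_m$ for all $m$. A typical cap is a constant multiple of $P(z_m=1)$. For the cumulative encoding we take $\pi_1\ge\dots\ge\pi_M$.

**Restoration.** The discretized label is $R=\sum_m w_mz_m$. A tuple $h=(h_1,\dots,h_M)$ restores the prediction $f^h=\sum_m w_mh_m$, and the target is $f=f^p=\mathbb E[R\mid x]$. The *learning error* of an estimator $\hat f$ is $\mathbb E\|\hat f-f\|^2$. This is the term $V_p$ with fixed representatives.

### 3.2 Model Training

We compare three kinds of training.

- A *joint* learner is any estimator based on the sample and the classes.
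- A *separate* learner has the form $\hat f=\sum_m w_m\hat p_m$. Here $\hat p_m$ is any real-valued function computed from the classes, the inputs, and the $m$-th binary labels. It need not belong to $\mathcal H_m$.
- The *combined loss* learner returns $\hat f_\lambda=f^{\hat h}$, where $\hat h$ is any minimizer over $\prod_m\mathcal H_m$ of

$$\mathcal L_\lambda(h)=P_N\Big[\sum_m \mathrm{ce}(h_m,z_m)+\lambda\,(f^h-R)^2\Big]. \tag{2}$$

Here $\mathrm{ce}(h,z)=-z\log h-(1-z)\log(1-h)$. Eq. (2) is a simplified CREAD objective. It uses squared loss against $R$ in place of Huber loss against $y$, and it omits the ordinal regularizer.

## 4 Sharp Bounds on the Learning Error

### 4.1 Decomposition into Blocks

We group the classifiers into *blocks* $B_1,\dots,B_J$, each with a cap $\bar\pi_j$. In the bucket encoding, each classifier is its own block and keeps its cap. In the cumulative encoding, the blocks are the nonempty sets $\{m:2^{-k-1}<\pi_m\le2^{-k}\}$ for $k\ge0$, with caps $2^{-k}$. Put

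$$W_j=\sum_{m\in B_j}w_m,\qquad a_j=W_j\sqrt{\bar\pi_j},$$

and number the blocks so that $a_1\ge\dots\ge a_J$. Define

$$A_{\rm joint}=\sum_{j=1}^J\sqrt j\;a_j^2,\qquad A_{\rm sep}=\Big(\sum_{j=1}^Ja_j\Big)^2 .$$

**Assumption 1.** We have $d\ge20\log(2M)$, $N\pi_m\ge d$ for all $m$, and $\sum_j\bar\pi_j\le L$ for a constant $L\ge2$.

For the cumulative encoding the last condition always holds with $L=2$. Throughout, the positive constants $c,C$ and those implicit in $\asymp$ depend only on $L$.

### 4.2 Error Bounds

The supremum over $\mathcal H$ below ranges over input spaces and classes as in Sec. 3.1. The supremum over $\mu$ ranges over admissible laws.

**Theorem 1 (joint training).** *Under Assumption 1, for either encoding,*

$$\sup_{\mathcal H}\ \inf_{\hat f}\ \sup_\mu\ \mathbb E\|\hat f-f\|^2\asymp\frac dN\,A_{\rm joint}.$$

**Theorem 2 (separate training).** *Under Assumption 1, for either encoding,*

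$$\sup_{\mathcal H}\ \inf_{\hat f\ \rm separate}\ \sup_\mu\ \mathbb E\|\hat f-f\|^2\asymp\frac dN\,A_{\rm sep}.$$

Call a bucket encoding *balanced* if all caps equal one number $\pi\in[1/M,L/M]$, all $w_m\le1$, and $\sum_mw_m\ge M/L$. At least $M/(2L)$ of the weights are then at least $1/(2L)$. Hence $A_{\rm joint}\asymp\sqrt M$ and $A_{\rm sep}\asymp M$.

**Theorem 3 (combined loss).** *Consider a balanced bucket encoding under Assumption 1. If $1\le\lambda\le M$ and $N\ge(M+\lambda^2)d$, then*

$$\sup_{\mathcal H}\ \sup_\mu\ \mathbb E\|\hat f_\lambda-f\|^2\asymp\Big(\frac M\lambda+\lambda\Big)\frac dN .$$

*The upper bound holds for every $\lambda\ge1$, without the additional condition on $N$.*

*Proof.* See Appendix A for all three theorems. ∎

**Discussion.** The quantity $\sum_ja_j^2$ bounds $\mathbb E[R^2\mid x]$ up to a constant and plays the role of $\mathbb Ey^2$ in (1). We have $A_{\rm sep}\le M\sum_ja_j^2$, with equality when there are $M$ equal values $a_j$. So a bound of the form (1), with $d$ in place of $|\mathcal X|$, is attained by separate training. Table 1 compares three settings.

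| Setting | $\sum_j a_j^2$ | $A_{\rm joint}$ | $A_{\rm sep}$ |
|---|---|---|---|
| Balanced buckets | $1$ | $\sqrt M$ | $M$ |
| Cumulative, long tail: $t_m=2^m$, $\pi_m=4^{-m}$ | $M$ | $M^{3/2}$ | $M^2$ |
| Cumulative, bounded range: $t_M\le1$ | $O(1)$ | $O(1)$ | $O(1)$ |

*Table 1: Orders of the error terms.*

For cumulative labels, the relevant count is the number $J$ of probability scales. Assumption 1 gives $J\le1+\log_2(N/d)$, and Cauchy–Schwarz gives $A_{\rm sep}\le2\sqrt J A_{\rm joint}$. Joint training therefore gains at most a factor of order $\sqrt{1+\log(N/d)}$ for cumulative labels, while for buckets it can gain a power of $N/d$. The two encodings make different realizability assumptions, so the table does not rank them.

### 4.3 An Optimal Estimator

The estimator first makes a shortlist for each classifier. It then selects a tuple whose restored residual is nearly uncorrelated with all differences within the shortlists. Write $\varepsilon=d/N$, and for each block $j$ define

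$$R_j=\sum_{l\ge j}\sum_{m\in B_l}w_mz_m,\qquad f_j^h=\sum_{l\ge j}\sum_{m\in B_l}w_mh_m,$$

$$\kappa_j^2=3L\sum_{l\ge j}a_l^2,\qquad r_j=14\sqrt{\bar\pi_j\varepsilon}.$$

**Shortlisting.** Let $\mathcal S_m$ contain every $h\in\mathcal H_m$ for which $P_N(h-z_m)^2$ is within $12\pi_m\varepsilon$ of its minimum over $\mathcal H_m$.

**Selection.** For a function $v$, let $T_j(v)$ be the sample average of $vR_j$ after clipping to $[-r_j\kappa_j/\sqrt\varepsilon,\ r_j\kappa_j/\sqrt\varepsilon]$. Choose $\hat h\in\prod_m\mathcal S_m$ such that

$$\big|T_j(v)-P_N(vf_j^{\hat h})\big|\le8r_j\kappa_j\sqrt\varepsilon\quad\text{for all } j,\ m\in B_j,\ v\in\mathcal S_m-\mathcal S_m. \tag{3}$$

If no tuple satisfies (3), choose any tuple in $\prod_m\mathcal S_m$. Return $f^{\hat h}$. The procedure does not use the law of $x$.

## 5 Conclusion

For realizable finite classes under Assumption 1, the worst-case learning error of $M$ balanced buckets grows like $\sqrt M$ under the best joint training and like $M$ under the best separate training. A squared restoration loss with weight $\sqrt M$ closes this gap. These results are worst-case over classes, and particular models, such as tabular ones, can do better. We make no claim about computational efficiency, misspecified classes, or classifiers tied by a shared backbone.

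## Appendix A: Proofs

We use Bernstein's inequality (Boucheron, Lugosi, and Massart 2013, Theorem 2.10) in the following form. If $Z\le b$ with $b>0$, and $\mathbb EZ^2\le V$, then with probability at least $1-e^{-N\tau}$,

$$P_NZ-\mathbb EZ\le\sqrt{2V\tau}+b\tau/3. \tag{4}$$

### A.1 Upper Bounds in Theorems 1 and 2

**Lemma A.1.** *For every $j$, we have $\mathbb E[R_j^2\mid x]\le\kappa_j^2$ and $\sum_{l\ge j}W_l\bar\pi_l\le\kappa_j$.*

*Proof.* The second claim follows from Cauchy–Schwarz and $\sum_l\bar\pi_l\le L$.

In the bucket encoding at most one label is nonzero, so $\mathbb E[R_j^2\mid x]\le\sum_{l\ge j}a_l^2$. In the cumulative encoding, write $\bar\pi_l=2^{-k_l}$ with distinct integers $k_l$. Then

$$\mathbb E[R_j^2\mid x]\le\sum_{l,l'\ge j}W_lW_{l'}\min(\bar\pi_l,\bar\pi_{l'})=\sum_{l,l'\ge j}a_la_{l'}2^{-|k_l-k_{l'}|/2}\le6\sum_{l\ge j}a_l^2 .$$

The last step uses $2a_la_{l'}\le a_l^2+a_{l'}^2$ and $\sum_{k\in\mathbb Z}2^{-|k|/2}<6$. Finally, $6\le3L$. ∎

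**Lemma A.2.** *Fix $m$ and $t\ge0$. With probability at least $1-e^{-t}$, every $h\in\mathcal S_m$ satisfies $\|h-p_m\|^2\le\pi_m(36d+12t)/N$. For $t=d$, the same event gives $p_m\in\mathcal S_m$.*

*Proof.* Let $u=h-p_m$ and

$$Z=(h-z_m)^2-(p_m-z_m)^2=u^2-2u(z_m-p_m).$$

Then $\mathbb EZ=\|u\|^2$, $|Z|\le2\pi_m$, and $\mathbb EZ^2\le5\pi_m\|u\|^2$. Apply (4) to $-Z$ with $\tau=(d+t)/N$, and take a union bound over $\mathcal H_m$. For all $h$,

$$P_NZ\ge\|u\|^2-\sqrt{10\pi_m\tau}\,\|u\|-\tfrac23\pi_m\tau\ge\tfrac12\|u\|^2-6\pi_m\tau .$$

Members of $\mathcal S_m$ have $P_NZ\le12\pi_m\varepsilon$, which gives the first claim. For $t=d$, every $h$ has $P_NZ\ge-12\pi_m\varepsilon$, which gives the second. ∎

Integrating this tail bound and applying Minkowski's inequality, we find that any data-dependent choice $h\in\prod_m\mathcal S_m$ satisfies

$$\big(\mathbb E\|f^h-f\|^4\big)^{1/4}\le C\sum_mw_m\sqrt{\pi_m\varepsilon}\le C\sqrt{\varepsilon A_{\rm sep}}. \tag{5}$$

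Least squares for each classifier is a separate learner that makes such a choice. This proves the upper bound in Theorem 2.

*Proof of the upper bound in Theorem 1.* For $m\in B_j$, define the deterministic set $\mathcal V_m=\{v\in\mathcal H_m-\mathcal H_m:\|v\|\le r_j\}$. It has at most $e^{2d}$ elements. We use three events.

1. The event of Lemma A.2 with $t=d$ holds for all $m$. Then $p_m\in\mathcal S_m$, and $\mathcal S_m-\mathcal S_m\subset\mathcal V_m$ because $2\sqrt{48}<14$. The failure probability is at most $Me^{-d}$.

2. For all $j$, $m\in B_j$ and $v\in\mathcal V_m$,
$$|T_j(v)-\langle v,f_j^p\rangle|\le5r_j\kappa_j\sqrt\varepsilon .$$
Indeed, Lemma A.1 gives $\mathbb E(vR_j)^2\le r_j^2\kappa_j^2$, so clipping changes the mean by at most $r_j\kappa_j\sqrt\varepsilon$. Eq. (4) with $\tau=3\varepsilon$ bounds the deviation by $(\sqrt6+1)r_j\kappa_j\sqrt\varepsilon$. The failure probability is at most $2Me^{-d}$.

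3. For all such $v$, all blocks $l$, all $m'\in B_l$ and all $h\in\mathcal H_{m'}$,
$$|P_N(vh)-\langle v,h\rangle|\le\sqrt8\,r_j\bar\pi_l\sqrt\varepsilon+\tfrac43\bar\pi_j\bar\pi_l\varepsilon\le3r_j\bar\pi_l\sqrt\varepsilon .$$
This is (4) with $\tau=4\varepsilon$. The failure probability is at most $2M^2e^{-d}$.

Suppose all three events hold. The third event and Lemma A.1 give $|P_N(vf_j^h)-\langle v,f_j^h\rangle|\le3r_j\kappa_j\sqrt\varepsilon$ for every tuple $h$. Hence $p$ satisfies (3), and so the selected tuple $\hat h$ does too.

Put $u_m=\hat h_m-p_m$, $U_j=f_j^{\hat h}-f_j^p$ and $U_{J+1}=0$. Since $u_m\in\mathcal S_m-\mathcal S_m$, we obtain

$$|\langle u_m,U_j\rangle|\le16r_j\kappa_j\sqrt\varepsilon\qquad(m\in B_j).$$

As $U_j-U_{j+1}=\sum_{m\in B_j}w_mu_m$, it follows that

$$\|U_j\|^2-\|U_{j+1}\|^2\le2\langle U_j-U_{j+1},U_j\rangle\le448\,\varepsilon\,a_j\kappa_j .$$

Sum over $j$. Cauchy–Schwarz and $\sum_{j\le l}j^{-1/2}\le2\sqrt l$ give

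$$\|f^{\hat h}-f\|^2\le448\,\varepsilon\Big(\sum_j\sqrt j\,a_j^2\Big)^{1/2}\Big(\sum_j\frac{\kappa_j^2}{\sqrt j}\Big)^{1/2}\le448\sqrt{6L}\;\varepsilon A_{\rm joint}.$$

The remaining event has probability at most $5M^2e^{-d}$. By (5) and Cauchy–Schwarz, it contributes at most $C\varepsilon A_{\rm sep}Me^{-d/2}$ to the expected error. This is at most $C\varepsilon A_{\rm joint}$, since $A_{\rm sep}\le MA_{\rm joint}$ and $M^2e^{-d/2}\le1$. ∎

### A.2 A Family of Hard Distributions

Let $q_j=\bar\pi_j/(2L)$, so that $\sum_jq_j\le1/2$. Given functions $\theta_j$ of $x$ with values in $[-1,1]$, generate a label as follows.

Draw $I\in\{0,\dots,J\}$ independently of $x$, with $P(I=j)=q_j$ for $j\ge1$. If $I=0$, the level is $0$. If $I=j\ge1$, draw a sign $b\in\{\pm1\}$ with conditional mean $\theta_j(x)$.

- In the bucket encoding, with $B_j=\{m\}$, the level is $m$ if $b=1$ and $0$ otherwise.
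- In the cumulative encoding, with $B_j=\{m',\dots,m''\}$, the level is $m''$ if $b=1$ and $m'-1$ otherwise.

Let $y$ take one fixed value at each level.

For $m\in B_j$, the label $z_m$ equals $\mathbf 1(I=j,\ b=1)$ plus a function of $I$ alone. Thus $p_m$ equals $q_j\theta_j/2$ plus a constant that does not depend on the $\theta$'s. The caps hold: $p_m\le q_j\le\pi_m$ for buckets, and $p_m\le2q_j\le\bar\pi_j/2<\pi_m$ for cumulative labels. For a fixed constant $f_0$, the target is

$$f=f_0+\tfrac12\sum_jW_jq_j\theta_j .$$

Set $\gamma=10^{-4}/L$, $\rho_j=\sqrt{\gamma\varepsilon/q_j}$ and $\eta=\sqrt{\gamma\varepsilon/(8L)}$. Assumption 1 gives $\rho_j<1$, and

$$Nq_j\rho_j^2=\gamma d,\qquad \tfrac12W_jq_j\rho_j=\eta a_j. \tag{6}$$

The sample is a function of the *augmented sample*, which consists of all $x_n$ and $I_n$ and the signs $b_n$.

### A.3 Lower Bound in Theorem 1

We give a group of $k$ blocks a weak common signal of dimension about $d\sqrt k$. The signal is too weak to detect, but it adds up under restoration. Random lists then reduce each class to $e^d$ functions without revealing the signal.

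**Construction.** Let $k$ range over the powers $1,1024,1024^2,\dots$ with $2k-1\le J$. Define

$$G_k=\{k,\dots,2k-1\},\quad \alpha_k=a_{2k-1},\quad D_k=\sqrt k\,\lfloor d/4\rfloor,\quad \beta_k=k^{-1/4}.$$

The input is $x=(\iota_k,s_k)_k$, where the pairs are independent and uniform on $\{1,\dots,D_k\}\times\{\pm1\}$. For $j\in G_k$ and a word $\sigma\in\{\pm1\}^{D_k}$, put

$$\theta_j^\sigma(x)=\frac{\alpha_k}{a_j}\,\rho_j\,s_k\,\sigma(\iota_k).$$

Then $|\theta_j^\sigma|\le\rho_j$. Blocks outside the groups have $\theta_j=0$ and singleton classes.

Draw independent uniform vectors $\xi_k\in\{\pm1\}^{D_k}$. Given these, draw independent signs $\sigma_j(i)$ with mean $\beta_k\xi_k(i)$ for $j\in G_k$, and set $\theta_j=\theta_j^{\sigma_j}$.

Form a list $\mathcal C_j$ of $Q=\lfloor e^d\rfloor$ words. It has $\sigma_j$ at a uniform position and independent uniform words elsewhere. For $m\in B_j$, let $\mathcal H_m$ consist of the functions $p_m$ generated by the words in $\mathcal C_j$. The true law is admissible for these classes.

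There are finitely many possible lists. It therefore suffices to bound from below the average error of any rule that sees the lists and the augmented sample.

**Step 1: the lists are nearly uninformative.** Fix $j\in G_k$. Let $\Omega$ consist of all the vectors $\xi$, the augmented sample, and all lists other than $\mathcal C_j$. Let $\nu$ be the law of $\Omega$ when $\theta_j$ is replaced by $0$.

The word $\sigma_j$ is marginally uniform. Given $\sigma_j=\sigma$, the density of $\Omega$ with respect to $\nu$ is

$$\Lambda_\sigma=\prod_{i=1}^{D_k}\big(1+\beta_k\xi_k(i)\sigma(i)\big)\prod_{n:I_n=j}\big(1+b_n\theta_j^\sigma(x_n)\big).$$

The two products are independent under $\nu$. By (6),

$$\mathbb E_\nu\Lambda_\sigma^2\le(1+\beta_k^2)^{D_k}(1+q_j\rho_j^2)^N\le e^{d/4+\gamma d}\le e^{d/2}.$$

Use as reference measure the product of the uniform law on lists and $\nu$. The pair $(\mathcal C_j,\Omega)$ has density $Q^{-1}\sum_{\sigma\in\mathcal C_j}\Lambda_\sigma$. If $\mathcal C_j$ is replaced by an independent uniform list, the density becomes the mean of $\Lambda_\sigma$ over uniform $\sigma$.

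For fixed $\Omega$, the first density is an average of $Q$ i.i.d. terms whose expectation is the second. By Cauchy–Schwarz, the total variation distance is at most $\frac12\sqrt{e^{d/2}/Q}\le e^{-d/4}$.

Now replace the lists one at a time. Earlier replacements apply the same randomized map to both laws, so they cannot increase this distance. Replacing all lists by independent uniform ones therefore changes the joint law of $\xi$, the augmented sample and the lists by at most $Me^{-d/4}\le1/32$.

**Step 2: the sample does not reveal the signal.** Fix $k$ and $i$. Condition on all $x_n$ and $I_n$ and on every coordinate of $\xi$ except $\xi_k(i)$.

For $j\in G_k$, consider the $N_j$ signs $b_n$ with $I_n=j$ and $\iota_k(x_n)=i$. Given $\xi_k(i)$, these collections are independent of each other and of the remaining signs. The law of the remaining signs does not depend on $\xi_k(i)$.

Let $P_\pm$ be the law of the $j$-th collection given $\sigma_j(i)=\pm1$, and let $\bar P=(P_++P_-)/2$. Given $\xi_k(i)$, the collection has law $\bar P+\frac12\beta_k\xi_k(i)(P_+-P_-)$. Its KL divergence from $\bar P$ is at most its $\chi^2$ divergence, which is

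$$\beta_k^2\sum\frac{(P_+-P_-)^2}{2(P_++P_-)}\le\beta_k^2\sum\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\le2\beta_k^2N_j\rho_j^2 .$$

The last step uses subadditivity of the squared Hellinger distance over products, together with $1-\sqrt{1-\rho^2}\le\rho^2$.

Since $\mathbb EN_j=Nq_j/D_k$, the sum of these divergences over $j\in G_k$ has expectation at most

$$2\beta_k^2\,k\,\gamma d/D_k=2\gamma d/\lfloor d/4\rfloor\le16\gamma .$$

Apply Pinsker's inequality, the triangle inequality and Jensen's inequality. The laws for the two values of $\xi_k(i)$ have average total variation distance at most $2\sqrt{8\gamma}\le0.04$.

Any guess of $\xi_k(i)$ from the augmented sample is therefore wrong with probability at least $0.48$. By Step 1, a guess that also uses the lists is wrong with probability at least $0.44$.

**Step 3: the signal is large after restoration.** The functions $\phi_{k,i}=\sqrt{D_k}\,s_k\mathbf 1(\iota_k=i)$ are orthonormal and have mean zero. By (6),

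$$\langle f,\phi_{k,i}\rangle=\frac{\eta\alpha_k}{\sqrt{D_k}}\sum_{j\in G_k}\sigma_j(i).$$

The event $\xi_k(i)\sum_{j\in G_k}\sigma_j(i)\ge k\beta_k/2$ is certain for $k=1$. For $k\ge1024$, Hoeffding's inequality shows that it fails with probability at most $e^{-\sqrt k/8}<0.02$.

Use the sign of $\langle\hat f,\phi_{k,i}\rangle$ as a guess of $\xi_k(i)$, with $\operatorname{sign}0=1$. With probability at least $0.4$, the guess is wrong and the event above holds. In that case,

$$|\langle\hat f-f,\phi_{k,i}\rangle|\ge\frac{\eta\alpha_kk\beta_k}{2\sqrt{D_k}}.$$

Bessel's inequality now gives

$$\mathbb E\|\hat f-f\|^2\ge0.1\,\eta^2\sum_kk^{3/2}\alpha_k^2 .$$

Every $j\le J$ lies in $[2k-1,\,2048k-1)$ for one of our values of $k$, and then $a_j\le\alpha_k$. Hence $A_{\rm joint}\le2048^{3/2}\sum_kk^{3/2}\alpha_k^2$. Since $\eta^2\asymp\varepsilon$, the lower bound follows. ∎

### A.4 Lower Bound in Theorem 2

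Let $Q=\lfloor e^d\rfloor-1$, and let $x=(x^{(1)},\dots,x^{(Q)})$ be uniform on $\{\pm1\}^Q$. In the family of Sec. A.2, let law $0$ have all $\theta_j=0$. For $1\le i\le Q$, let law $i$ have $\theta_j=\rho_jx^{(i)}$ for all $j$. Each class consists of the $Q+1$ resulting functions. By (6), the target $f_i$ of law $i$ satisfies

$$\|f_i-f_0\|=\eta\sqrt{A_{\rm sep}}.$$

Let $\hat f$ be a separate learner, and let $V$ be its largest error over these laws. Write $\hat f=\sum_jF_j$, where $F_j=\sum_{m\in B_j}w_m\hat p_m$. The term $F_j$ depends only on the design $(x_n,I_n)_{n\le N}$ and on the signs $b_n$ with $I_n=j$. Define

$$\Lambda_{j,i}=\prod_{n:I_n=j}\big(1+\rho_jb_nx_n^{(i)}\big),\qquad\Gamma_i=\sum_j(\Lambda_{j,i}-1).$$

Under law $0$ and given the design, the signs of different blocks are independent, and each $\Lambda_{j,i}$ has mean $1$. Hence $\mathbb E_iF_j=\mathbb E_0[F_j\Lambda_{j,i}]$, and $\mathbb E_0[F_l(\Lambda_{j,i}-1)]=0$ for $l\ne j$. It follows that

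$$\mathbb E_i\hat f-\mathbb E_0\hat f=\mathbb E_0\big[(\hat f-f_0)\Gamma_i\big].$$

The same conditional independence gives

$$\mathbb E_0[\Gamma_i\Gamma_{i'}]=\sum_j\Big(\big(1+q_j\rho_j^2\,\mathbf 1(i=i')\big)^N-1\Big).$$

So the $\Gamma_i$ are orthogonal, with second moments at most $Me^{\gamma d}\le Q$. Apply Bessel's inequality at each test input and average over that input:

$$\sum_{i=1}^Q\|\mathbb E_i\hat f-\mathbb E_0\hat f\|^2\le Q\,\mathbb E_0\|\hat f-f_0\|^2\le QV .$$

Thus some $i$ has $\|\mathbb E_i\hat f-\mathbb E_0\hat f\|\le\sqrt V$. By Jensen's inequality, $\|\mathbb E_i\hat f-f_i\|$ and $\|\mathbb E_0\hat f-f_0\|$ are also at most $\sqrt V$. The triangle inequality gives $\eta\sqrt{A_{\rm sep}}\le3\sqrt V$. ∎

### A.5 Upper Bound in Theorem 3

For a tuple $h$, write $u_m=h_m-p_m$ and $U=f^h-f$. Let $\Delta=R-f$, so that $|\Delta|\le1$ and $\mathbb E[\Delta\mid x]=0$. With $Z_m=\mathrm{ce}(h_m,z_m)-\mathrm{ce}(p_m,z_m)$, we have

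$$\mathcal L_\lambda(h)-\mathcal L_\lambda(p)=\sum_mP_NZ_m+\lambda P_N(U^2-2U\Delta). \tag{7}$$

The standard Hellinger computation for likelihood ratios gives

$$\mathbb Ee^{-Z_m/2}\le1-\tfrac12\big\|\sqrt{h_m}-\sqrt{p_m}\big\|^2\le\exp\!\big(-\|u_m\|^2/(8\pi)\big).$$

Let $\tau=(3d+t)/N$. Apply Markov's inequality to $e^{-NP_NZ_m/2}$, and apply (4) to $u_m\Delta$ and $-u_mu_l$. There are at most $3M^2e^{2d}\le e^{3d}$ events. So with probability at least $1-e^{-t}$, for all $h$, $m$ and $l$,

$$P_NZ_m\ge\frac{\|u_m\|^2}{4\pi}-2\tau,\qquad P_N(u_m\Delta)\le\sqrt{2\tau}\,\|u_m\|+\frac{\pi\tau}3,$$

$$\langle u_m,u_l\rangle-P_N(u_mu_l)\le\pi\sqrt{2\tau}\,\|u_m\|+\frac{\pi^2\tau}3 .$$

At $\hat h$, expression (7) is nonpositive. Using $0<w_m\le1$ and $M\pi\le L$, we obtain

$$\lambda\|U\|^2\le2M\tau+C\lambda\tau+\sum_m\Big((2+L)\lambda\sqrt{2\tau}\,\|u_m\|-\frac{\|u_m\|^2}{4\pi}\Big).$$

Each summand is at most $2\pi(2+L)^2\lambda^2\tau$. Hence $\|U\|^2\le C(M/\lambda+\lambda)\tau$. Integrating over $t$ proves the bound. ∎

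### A.6 Lower Bound in Theorem 3

We let each classifier fit noise at the cost of a small bias that is common to all classifiers.

**Construction.** Put $K=M+\lambda^2$, $q=1/(2M)$ and $D=\lfloor d\rfloor$. Let $G=\{m:w_m\ge1/(2L)\}$, so that $|G|\ge M/(2L)$.

The input consists of independent uniform pairs $(\iota_m,s_m)\in\{1,\dots,D\}\times\{\pm1\}$ for $m\in G$. The label is independent of the input, with $p_m\equiv q$ for all $m$. Thus $f$ is a constant in $[1/(2L),1/2]$.

For a constant $c_0\in(0,1/4]$ chosen below, set

$$\rho=c_0\sqrt{K\varepsilon}\le\tfrac14,\qquad\beta=\rho/\sqrt\lambda .$$

Let $\mathcal H_m=\{q\}$ for $m\notin G$. For $m\in G$, let

$$\mathcal H_m=\{q\}\cup\big\{q\big(1+\beta+\rho s_m\sigma(\iota_m)\big):\sigma\in\{\pm1\}^D\big\}.$$

Each class has at most $2^D+1\le e^d$ members, with values in $[q/2,3q/2]\subset[0,\pi]$.

**Step 1: expansion of the loss.** Write $h_m=q(1+v_m)$, so that $|v_m|\le2\rho$, and put

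$$\zeta_m=\frac{z_m-q}{1-q}+\frac\lambda Mw_m\Delta .$$

On $[q/2,3q/2]$, the second derivative of $\mathrm{ce}(\cdot,z)$ lies between $0$ and $4z/q^2+16$. Since $\sum_mz_m\le1$, Taylor's theorem applied to (7) gives

$$\mathcal L_\lambda(h)-\mathcal L_\lambda(p)=-\sum_{m\in G}P_N(v_m\zeta_m)+\mathrm{Rem}(h), \tag{8}$$

where $0\le\mathrm{Rem}(h)\le16\rho^2+\lambda P_NU^2$.

The variable $\zeta_m$ is centered, with $|\zeta_m|\le2$ and $\mathbb E\zeta_m^2\le2K/M^2$. At level $m$, which has probability $q$, we have $\zeta_m\ge1/2$. At level $0$, which has probability $1/2$, we have $|\zeta_m|\ge\lambda w_mf/M$. Therefore $\mathbb E\zeta_m^2\asymp K/M^2$ for $m\in G$.

Define

$$X_{m,i}=P_N\big[\mathbf 1(\iota_m=i)\,s_m\zeta_m\big],\qquad Y_m=\sum_{i=1}^D|X_{m,i}| .$$

The variable $NX_{m,i}$ is a sum of independent centered terms bounded by $2$. Its variance is $V\asymp NK/(M^2D)$, and $V\ge c$ because $N\ge Kd$ and $K\ge M$. Its fourth moment is at most $3V^2+4V\le CV^2$. Hölder's inequality then gives $\mathbb E|NX_{m,i}|\ge c\sqrt V$. Consequently,

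$$\mathbb EY_m\ge\frac{c\sqrt{K\varepsilon}}M,\qquad\mathbb EY_m^2+\mathbb E(P_N\zeta_m)^2\le\frac{CK\varepsilon}{M^2}. \tag{9}$$

The constants in (9) do not depend on $c_0$.

**Step 2: some tuple has low loss.** Let $h^\circ$ use the words $\sigma_m(i)=\operatorname{sign}X_{m,i}$ for all $m\in G$. The sum in (8) then equals $\sum_{m\in G}(\rho Y_m+\beta P_N\zeta_m)$. By (9), its expectation is at least $c_1\rho\sqrt{K\varepsilon}$, where $c_1>0$ does not depend on $c_0$.

To bound the remainder, let $\psi_{m,n}=s_m(x_n)\,\sigma_m(\iota_m(x_n))$. Let $\mathbb E'$ denote expectation given all labels and all indices $\iota_m(x_n)$. Under this conditioning, the vectors $(\psi_{m,n})_n$ are independent across $m$.

Each $\sigma_m(i)$ is a $\pm1$-valued function of the independent uniform signs $s_m(x_n)$ with $\iota_m(x_n)=i$. Bessel's inequality, applied for each $i$, gives $\sum_n(\mathbb E'\psi_{m,n})^2\le D$. Splitting into variance and squared mean, we obtain

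$$\mathbb E'\,\frac1N\sum_n\Big(q\sum_{m\in G}w_m\psi_{m,n}\Big)^2\le q^2M+\frac{(qM)^2D}{N}\le\frac1{2M}.$$

At $h^\circ$ we have $U(x_n)=q\sum_{m\in G}w_m(\beta+\rho\psi_{m,n})$. Therefore

$$\lambda\,\mathbb EP_NU^2\le\lambda(\beta^2/2+\rho^2/M)\le2\rho^2 .$$

Choose $c_0=\min(1/4,\,c_1/36)$. Since $\hat h$ minimizes the loss,

$$\mathbb E\big[\mathcal L_\lambda(p)-\mathcal L_\lambda(\hat h)\big]\ge c_1\rho\sqrt{K\varepsilon}-18\rho^2\ge cK\varepsilon. \tag{10}$$

**Step 3: low loss requires many biased classifiers.** Let $\mathcal N=\{m:\hat h_m\not\equiv q\}$. The remainder in (8) is nonnegative, so

$$\mathcal L_\lambda(p)-\mathcal L_\lambda(\hat h)\le\sum_{m\in\mathcal N}\big(\rho Y_m+\beta|P_N\zeta_m|\big).$$

By Cauchy–Schwarz and (9), the right side has expectation at most $CK\varepsilon\sqrt{\mathbb E|\mathcal N|/M}$. Comparing with (10) gives $\mathbb E|\mathcal N|\ge cM$.

The norm of $\hat f_\lambda-f$ is at least its mean over $x$, which is

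$$q\beta\sum_{m\in\mathcal N}w_m\ge\frac{\beta|\mathcal N|}{4LM}.$$

Jensen's inequality now gives

$$\mathbb E\|\hat f_\lambda-f\|^2\ge c\beta^2=c\,c_0^2\Big(\frac M\lambda+\lambda\Big)\frac dN .\qquad∎$$
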